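\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pdata}{P_{\mathsf{data}}}
\newcommand{\einit}{\varepsilon_{\mathsf{init}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Student's $t$ Sources Make the Euler Sampler for Flow Matching\\ Exponentially Faster on Noisy Low-Dimensional Data}
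\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate Student's $t$ distributions are a popular alternative to the Gaussian source in flow matching, but existing guarantees make them look slower. We prove that they can be exponentially faster. Suppose that the target in $\R^d$ is a signal of intrinsic dimension $k\le d/2$ plus isotropic noise, whose amplitude may be random, heavy-tailed and dependent on the signal. With a Student's $t$ source and the population velocity field, the unmodified Euler sampler reaches total variation error $\varepsilon$ in
\[
\widetilde O(k/\varepsilon)
\]
steps. With a Gaussian source it needs $\Omega(\sqrt d/\varepsilon)$ steps on every time grid, even when $k=1$. The target class includes all mixtures of $K$ isotropic Gaussian or Student components, with arbitrary centers, weights and scales, for which $k=1+\log K$. Moreover, a single Student source handles every target in $\widetilde O(d/\varepsilon)$ steps, whereas the previous bound for such sources was $\widetilde O(d^3/\varepsilon)$. No moment assumption is placed on the target.
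\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,liu,albergo} generates data by drawing a point from a source distribution and moving it along the ordinary differential equation
\[
\frac{\mathrm d}{\mathrm dt}x_t=v_t(x_t),\qquad t\in[0,1).
\]
The equation is usually solved by Euler's method, at the price of one evaluation of the velocity field $v_t$ per step. The user is free to pick the source. This paper shows that this freedom can reduce the number of steps from a power of the dimension to a power of its logarithm.

\subsection{Does the source affect the speed of sampling?}

For a Gaussian source, Euler's method coincides with DDIM \citep{song} after a change of variables. It reaches total variation (TV) error $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps, and in $\widetilde O(k/\varepsilon)$ steps when the support of the target has intrinsic dimension $k$ \citep{lisharp,liang}. The second guarantee is fragile. Once isotropic noise is added to the data, the sampler has to reproduce the variance of that noise to relative precision $d^{-1/2}$, and this takes at least order $\sqrt d$ steps.

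Student's $t$ sources have been proposed for modeling heavy-tailed data \citep{pandey,guan}. \citet{zhou} recently proved that $\widetilde O(LdV/\varepsilon)$ Euler steps suffice for a source with an $L$-Lipschitz score and total variance $V$. Their bound is $\widetilde O(d^2/\varepsilon)$ for the standard Gaussian and $\widetilde O(d^3/\varepsilon)$ for a Student source with a fixed number of degrees of freedom. They left open whether a Student source can ever be the faster of the two, with heavy-tailed targets in mind. We study this question.
\begin{quote}
\emph{Can a Student's $t$ source, chosen without knowledge of the target, provably reduce the number of Euler steps?}
\end{quote}

\subsection{This paper}

\paragraph{Main contributions.}
The answer is yes. We consider targets of the form
\[
X_\star=U+\sqrt S\,G_\star ,
\]
where the signal $U$ has intrinsic dimension $k$, the vector $G_\star$ is standard Gaussian, and the joint law of $U$ and the noise variance $S\ge0$ is otherwise arbitrary.
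\begin{itemize}
\item A Student source with any fixed number $\nu\ge5$ of degrees of freedom needs only $\widetilde O(k/\varepsilon)$ steps when $k\le d/2$ (Theorem~\ref{thm:main}). The bound on the discretization error does not contain $d$.
\item A Gaussian source needs $\Omega(\sqrt d/\varepsilon)$ steps on simple members of this class, both light-tailed and heavy-tailed, whatever the time grid (Proposition~\ref{prop:gauss}).
\item The Student source with $\nu=5+2\log d$ also needs only $\widetilde O(d/\varepsilon)$ steps on every target (Theorem~\ref{thm:all} and Corollary~\ref{cor:steps}).
\end{itemize}
Thus one source matches the two Gaussian guarantees above, up to logarithms, and is exponentially faster on noisy low-dimensional data. Table~\ref{tab} summarizes the comparison.

The gain does not come from matching the tails of the target. Euler's method pulls each sample slightly too far toward the signal. A Student source has a random amplitude, and the excess pull is absorbed as a small change in that amplitude.

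\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Target & Gaussian source & Student, previous bound & Student, this paper\\
\midrule
General & $\widetilde O(d/\varepsilon)$ & $\widetilde O(d^3/\varepsilon)$ & $\widetilde O(d/\varepsilon)$\\
Dimension $k$, no noise & $\widetilde O(k/\varepsilon)$ & $\widetilde O(d^3/\varepsilon)$ & $\widetilde O(k/\varepsilon)$\\
Dimension $k$, isotropic noise & $\Omega(\sqrt d/\varepsilon)$ & $\widetilde O(d^3/\varepsilon)$ & $\widetilde O(k/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Euler steps for TV error $\varepsilon$, with $\nu=5+2\log d$. The Gaussian upper bounds \citep{liang} assume bounded support. The previous Student bound \citep{zhou} assumes a second moment.}
\label{tab}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the sampler, and Section~\ref{sec:main} states the results. Section~\ref{sec:related} covers related work. Section~\ref{sec:ideas} explains the ideas of the proof, which is carried out in Section~\ref{sec:analysis} and the appendix. Section~\ref{sec:discussion} lists limitations and open problems.

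\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\|W\|_{L^j}=(\E|W|^j)^{1/j}$. The law of $W$ is $P_W$. Jacobians follow the convention $[\nabla f]_{ij}=\partial_jf_i$. The symbol $\widetilde O$ hides powers of $\log d$, $\log(1/\varepsilon)$ and the logarithmic range $\Lambda$ of the time grid, defined in Corollary~\ref{cor:steps}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Flow matching setup.}
Let the target sample $X_\star\sim\Pdata$ and the source sample $Z$ be independent. The linear interpolant and its population velocity field are
\[
X_t=(1-t)Z+tX_\star\sim P_t,\qquad v_t(x)=\E[X_\star-Z\mid X_t=x]=\frac{x-\E[Z\mid X_t=x]}{t}.
\]
For $0<t<1$, the last expression makes sense even if $X_\star$ has no mean.

\paragraph{Euler discretization for sampling.}
Fix times $0<t_0<\dots<t_N<1$. We analyze the same sampler as \citet{zhou}:
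\begin{equation}\label{eq:euler}
Y_0\overset{\rm d}=(1-t_0)Z,\qquad Y_n=Y_{n-1}+(t_n-t_{n-1})\,v_{t_{n-1}}(Y_{n-1}),\quad n=1,\dots,N.
\end{equation}
The $n$-th update is the map $x\mapsto\E[X_{t_n}\mid X_{t_{n-1}}=x]$. We describe the grid by its noise levels and relative step sizes,
\[
\sigma_n=\frac{1-t_n}{t_n},\qquad h_n=1-\frac{\sigma_n}{\sigma_{n-1}}.
\]
Since $X_{t_n}/t_n=X_\star+\sigma_nZ$, the rescaled iterates $Y_n/t_n$ evolve by the maps
\begin{equation}\label{eq:rescaled}
y\longmapsto y-h_n\,\E[\sigma_{n-1}Z\mid X_\star+\sigma_{n-1}Z=y].
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Source]\label{ass:source}
The source is the standard multivariate Student's $t$ law with $\nu\ge5$ degrees of freedom. That is, $Z=RG$, where $G\sim\mathcal N(0,I_d)$ and $R>0$ are independent and $\nu/R^2\sim\chi^2_\nu$.
\end{assumption}

\begin{assumption}[Target]\label{ass:target}
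We have $X_\star=U+\sqrt S\,G_\star$, where $S\ge0$ and $G_\star\sim\mathcal N(0,I_d)$ is independent of $(U,S)$. There is a union $\mathcal F$ of $K$ affine subspaces, each of dimension at most $r$, such that $\dist(U,\mathcal F)\le\sigma_N/\sqrt d$ almost surely. We call
\[
k=1+r+\log K
\]
the intrinsic dimension of the signal.
\end{assumption}

The sampler knows nothing about $\mathcal F$ or the law of $(U,S)$. Assumption~\ref{ass:target} covers the following models.
\begin{itemize}
\item \emph{Mixtures.} Take $K$ isotropic Gaussian, Student or Cauchy components, with arbitrary centers, weights and scales. Then $r=0$ and $k=1+\log K$.
\item \emph{Factor models and sparse signals.} If $U$ has any law on an $r$-dimensional subspace, then $k=1+r$. If $U$ has any law on the $r$-sparse vectors, then $k\le1+r+r\log d$.
\item \emph{Noisy manifolds.} If the support of $U$ is covered by $K$ balls of radius $\sigma_N/\sqrt d$, then $k=1+\log K$. For $S=0$ this is the usual covering-number notion of intrinsic dimension.
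\end{itemize}

\subsection{Convergence theory and implications}

Put $\einit=\E\min\{1,|X_\star|/\sigma_0\}$. In both theorems, $C_0$ and $d_0$ are numerical constants.

\begin{theorem}[Low-dimensional signal with isotropic noise]\label{thm:main}
Let $d\ge d_0$, and let Assumptions~\ref{ass:source} and~\ref{ass:target} hold with $k\le d/2$. If
\begin{equation}\label{eq:stepsize}
\max_n h_n\le\frac{1}{k\,(\nu\log(ek))^{C_0}},
\end{equation}
then the Euler sampler~\eqref{eq:euler} obeys
\[
\TV(P_{Y_N},P_{t_N})\le\einit+\nu^{C_0}\,k\sum_{n=1}^Nh_n^2 .
\]
\end{theorem}

\begin{theorem}[Arbitrary targets]\label{thm:all}
Let $d\ge d_0$, let Assumption~\ref{ass:source} hold, and let $\Pdata$ be any law on $\R^d$. If~\eqref{eq:stepsize} holds with $k=d$, then
\[
\TV(P_{Y_N},P_{t_N})\le\einit+\nu^{C_0}\,d\sum_{n=1}^Nh_n^2+\sum_{n=1}^N\bigl(\nu^{C_0}d\,h_n\bigr)^{4\nu/5}.
\]
\end{theorem}

\begin{corollary}[Iteration complexity]\label{cor:steps}
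Let $d\ge d_0$ and $\varepsilon\in(0,1)$, let Assumption~\ref{ass:source} hold, and suppose that $\Prob(|X_\star|>\varrho)\le\varepsilon/4$. Take $\sigma_0=4\varrho/\varepsilon$ and $\sigma_n=\sigma_0e^{-n\Lambda/N}$, where $\Lambda=\log(\sigma_0/\sigma_N)\ge1$. Then $\TV(P_{Y_N},P_{t_N})\le\varepsilon$ in each of the following cases, for a numerical constant $C_0'$.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:target} holds with $k\le d/2$, and
$N\ge\nu^{C_0'}k\Lambda\bigl(\Lambda/\varepsilon+\log^{C_0'}(ek)\bigr)$.
\item[(ii)] The target is arbitrary, $\nu=5+2\log d$, and the same inequality holds with $k=d$.
\item[(iii)] The target is arbitrary, $\nu=5$, the same inequality holds with $k=d$, and $N\ge C_0'(d\Lambda)^{4/3}\varepsilon^{-1/3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\einit\le\varepsilon/2$ and $h_n\le\Lambda/N$, which gives (i) and (iii). In case (ii), condition~\eqref{eq:stepsize} gives $\nu^{C_0}dh_n\le1/e$, and $4\nu/5\ge2+\log d$. Hence $(\nu^{C_0}dh_n)^{4\nu/5}\le\nu^{2C_0}dh_n^2$.
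\end{proof}

The separation from Gaussian sources follows from an elementary calculation of a familiar type (compare \citealp{jiao}), given in Appendix~\ref{app:gauss}.

\begin{proposition}[Gaussian sources]\label{prop:gauss}
Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $X_\star=U+\sqrt S\,G_\star$ with a constant $S>0$, where $U$ is independent of $G_\star$ and lies in a $\Sigma$-invariant subspace of dimension at most $d/2$. For every grid with $\sigma_N^2\|\Sigma\|_{\rm op}\le S$,
\[
\TV(P_{Y_N},P_{t_N})\ge c\min\{1,\sqrt d/N\},
\]
where $c>0$ is a numerical constant.
\end{proposition}

The invariance condition is automatic if $\Sigma=I_d$ or $U=0$. We add three remarks.

\begin{itemize}
\item \emph{An exponential separation.} For the target $\mathcal N(0,I_d)$ and $\sigma_N=\varepsilon/d$, the Student source with $\nu=5$ needs $O(\varepsilon^{-1}\log^2(d/\varepsilon))$ steps. The standard Gaussian source, which equals the target, needs $\Omega(\sqrt d/\varepsilon)$ steps for $\varepsilon<c$. Both bounds persist if we add a Cauchy signal in a fixed number of directions. This answers the question of \citet{zhou} for heavy-tailed targets.

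\item \emph{Comparison with the target itself.} The law $P_{t_N}$ depends on the source, but the separation does not rely on this. Suppose that $S\ge S_0>0$. Conditioning on $(U,S,Z)$ gives
\[
\TV(P_{X_\star+\sigma_NZ},\Pdata)\le\frac{\sigma_N\E|Z|}{\sqrt{2\pi S_0}}\le\sigma_N\sqrt{d/S_0}
\]
for the Student source and for the standard Gaussian source. Up to this term, all the bounds above apply to $\TV(P_{Y_N/t_N},\Pdata)$.

\item \emph{Elliptical noise.} The sampler commutes with invertible linear maps. If the noise has covariance $S\Sigma$ for a known $\Sigma\succ0$, Theorem~\ref{thm:main} applies to the Student source with scale matrix $\Sigma$, with $k$ computed for $\Sigma^{-1/2}U$.
\end{itemize}

\section{Related work}\label{sec:related}

The closest work is that of \citet{zhou}. We take from it the framework of the proof: summing one-step TV errors, changing variables on a set where the Euler map is injective, and canceling the first-order terms of a density ratio and a determinant. \citet{guan} proved Wasserstein bounds for Student sources under conditions on the target density. Neither paper shows a reduction in the number of steps relative to a Gaussian source.

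The intuition behind our result has precedents. Poisson flow models use perturbation kernels of Student type. \citet{xu22,xu23} observed that these models tolerate large steps and other errors, and related this to the wide spread of the norm of the perturbation. \citet{kadkhodaie} showed that, for low-dimensional data, a denoiser that is not given the noise level can infer it from its input. To our knowledge, these observations had not been turned into a separation in iteration complexity.

For Gaussian sources, \citet{liang} proved that DDIM adapts to the covering number of the support. \citet{ligmm} obtained a dimension-free rate for the stochastic DDPM sampler on Gaussian mixtures with a common isotropic covariance. \citet{hao} studied flow matching for targets with noisy latent structure.

Other samplers can be faster than Euler's method. \citet{gatmiry} gave a high-accuracy solver whose cost depends on the radius of the signal relative to the noise. \citet{chen} and \citet{wang} gave adaptive predictor--corrector samplers that use $\widetilde O(\sqrt d)$ Gaussian score evaluations, matching the lower bound of \citet{xun}. The bound of \citet{chen} also adapts to the covering number of the support, but noisy targets have full support. Our results keep the simplest sampler and change only the source.

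\section{Technical novelty}\label{sec:ideas}

Consider one step of relative size $h$. The logarithm of the density and the log-determinant of the Euler map both have second-order terms of size $dh^2$. We need these terms to cancel, even when $dh^2$ is huge. Three ideas make this possible.

\paragraph{Conditioning on the Gaussian radius.}
At unit noise level, the noisy sample can be written as $U+\sqrt{S+R^2}\,\xi$ with $\xi\sim\mathcal N(0,I_d)$. It is tempting to condition on $(U,S,R)$, but that leaves a Gaussian law concentrated on a thin shell. We condition on $(U,S,|\xi|^2)$ and leave $R$ random. The conditional density is then $|y-U|^{-d}$ times a radial profile whose shape does not depend on $d$. The measure $|y-U|^{-d}\,\mathrm dy$ is invariant under dilations about $U$, and the Euler map is nearly such a dilation. The terms of order $d$ therefore cancel exactly.

\paragraph{Controlling eigenvalues instead of norms.}
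If the noise amplitude depends on the signal, the Jacobian of the velocity can contain a shear of size $\sqrt d$. Its Frobenius norm is then too large to be useful. We bound its eigenvalues by a quantity that is invariant under linear changes of coordinates. A pointwise estimate of that quantity would be of order $k^2$. An integration by parts shows that its mean is of order $k$.

\paragraph{Injectivity in an adapted norm.}
If two typical points have the same image, their posteriors must be concentrated near a common signal. We then use a norm that measures radial and tangential displacements from that signal on different scales. In this norm the velocity increment is a contraction, so the two points coincide.

\section{Analysis}\label{sec:analysis}

We prove Theorems~\ref{thm:main} and~\ref{thm:all} together. \emph{Case A} is the setting of Theorem~\ref{thm:main}. \emph{Case B} is the setting of Theorem~\ref{thm:all}; there we put $U=X_\star$, $S=0$ and $k=d$. The letter $C$, and the constant in $O(\cdot)$, denote quantities bounded by a numerical power of $\nu$. They may change from line to line.

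\paragraph{Preparation.}
Fix a step $n$, write $h=h_n\le1/2$, and divide all lengths in~\eqref{eq:rescaled} by $\sigma_{n-1}$. We keep the names $X_\star,U,S,\mathcal F$ for the rescaled objects. In Case A, $U$ now takes values in $\mathcal M=\{u:\dist(u,\mathcal F)\le d^{-1/2}\}$. Let $p$ be the density of $Y=X_\star+Z$, and let $p^+$ be the density of $X_\star+(1-h)Z$. The Euler map is
\[
\Phi(y)=y-h\,\E[Z\mid Y=y].
\]

Put $\alpha=\nu/2$ and
\[
\xi=\frac{Y-U}{\sqrt{S+R^2}},\qquad\chi=|\xi|^2,\qquad\omega=(U,S,\chi).
\]
For a value of $\omega$ and a point $y$, define
\begin{equation}\label{eq:defs}
z=y-U,\qquad q=|z|^2,\qquad b=q-S\chi,\qquad a=\frac bq,\qquad\gamma=\frac{\alpha\chi}b,\qquad m=az .
\end{equation}
Inside expectations these are evaluated at $y=Y$. When $b>0$ we have $0<a\le1$ and $|m|=b/|z|\le\sqrt b$.

\begin{lemma}[Conditional densities]\label{lem:latent}
The variables $\xi\sim\mathcal N(0,I_d)$, $\gamma\sim\mathrm{Gamma}(\alpha,1)$ and $(U,S)$ are independent, and $\E[Z\mid Y]=\E[m\mid Y]$. The density of $Y$ given $\omega$ is
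\begin{equation}\label{eq:pomega}
p_\omega(y)=c_{d,\nu}\;q^{1-d/2}\,(\alpha\chi)^\alpha\,b^{-\alpha-1}e^{-\alpha\chi/b}\,\mathbf 1\{b>0\}.
\end{equation}
Moreover $p^+=\E\,p_\omega^+$, where $p^+_\omega$ is obtained from~\eqref{eq:pomega} by replacing $\alpha\chi$ with $(1-h)^2\alpha\chi$.
\end{lemma}

\begin{proof}
Given $(U,S,R)$, the vector $\xi$ is standard Gaussian. At $y=Y$ we have $q=(S+R^2)\chi$. Hence $b=R^2\chi$, $\gamma=\alpha/R^2$ and $a=R^2/(S+R^2)$. Gaussian regression gives $\E[Z\mid U,S,R,Y]=az$. Given $\omega$, the direction of $z$ is uniform and independent of $b=\alpha\chi/\gamma$, which has an inverse gamma law. Polar coordinates give~\eqref{eq:pomega}. The same argument applies with $(1-h)R$ in place of $R$, and the law of $\omega$ is unchanged.
\end{proof}

Let $s=\nabla\log p_\omega$ on $\{b>0\}$. Put
\[
\eta=1+\frac{\gamma-\alpha-1}a,\qquad\dot\eta=q\frac{\partial\eta}{\partial q}=\frac{\gamma-\alpha-1}a-\frac{2\gamma-\alpha-1}{a^2}.
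\]
Then $a|\eta|+a^2|\dot\eta|\le C(1+\gamma)$, and differentiation gives
\begin{gather}
s=(2\eta-d)\frac zq,\qquad\nabla s=(2\eta-d)\Bigl(\frac{I_d}q-\frac{2zz^\top}{q^2}\Bigr)+4\dot\eta\,\frac{zz^\top}{q^2},\label{eq:score}\\
\nabla m=aI_d+2(1-a)\frac{zz^\top}q,\qquad(\nabla m)m=(2-a)m,\qquad\dv m+\ip sm=2(\gamma-\alpha).\label{eq:dm}
\end{gather}

Let $\Pi_y$ be the posterior law of $\omega$ given $Y=y$, with density $p_\omega(y)/p(y)$ relative to the law of $\omega$. A bar denotes the mean under $\Pi_y$, so $\Phi(y)=y-h\bar m(y)$. Let $\omega'$ be a second draw from $\Pi_Y$, conditionally independent of $\omega$ given $Y$. Primes mark quantities evaluated at $\omega'$. Define
\[
J(\omega,\omega')=\frac d{q'}\Bigl(|z-z'|^2+|\ip{z-z'}{z'}|\Bigr),\qquad W(\omega,\omega')=1+\frac{|m|}{|m'|}.
\]
In Case A we also put $\theta=\sqrt{k/d}$ and $D(y)=1+\dist(y,\mathcal F)$. The next four lemmas are proved in the appendix.

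\begin{lemma}[Geometry and moments]\label{lem:moments}
There is a function $\Xi=\Xi(\omega,y)\ge1$ such that $\|\Xi\|_{L^j}\le Cj^3$ for $1\le j\le d/24$, and such that, whenever $b>0$,
\begin{equation}\label{eq:xi-a}
\gamma\le\Xi,\qquad b\ge d/\Xi .
\end{equation}
In Case A it also satisfies, with $D=D(y)$,
\begin{gather}
D/\Xi\le|z|\le\Xi D,\label{eq:xi-b}\\
|\ip z{u-U}|\le\Xi\,\theta D\,\bigl(|u-U|+\theta D\bigr)\quad\text{for all }u\in\mathcal M,\label{eq:xi-c}\\
|U-U'|\le3\max\{\Xi,\Xi'\}\,\theta D\quad\text{for any two values $\omega,\omega'$ with $b,b'>0$ at }y.\label{eq:xi-d}
\end{gather}
In both cases,
\begin{equation}\label{eq:moments}
\|b/d\|_{L^{9\nu/20}}\le C,\qquad\|(1+\gamma+\gamma')^2J\|_{L^2}\le Ck,\qquad\|(1+\gamma+\gamma')^2W\|_{L^2}\le C.
\end{equation}
\end{lemma}

\begin{lemma}[Regularity]\label{lem:regularity}
The functions $p>0$ and $\Phi$ are smooth, and $\nabla\log p$ and $\nabla^2\log p$ are bounded. For almost every $y$,
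\[
\nabla\log p=\bar s,\qquad\nabla^2\log p=\overline{\nabla s}+\Cov(s\mid Y=y),\qquad\nabla\bar m=\overline{\nabla m}+\overline{m(s-\bar s)^\top}.
\]
\end{lemma}

From now on we discard a Borel null set of points $y$, outside which all the posterior formulas above hold.

\begin{lemma}[Integration by parts]\label{lem:ibp}
We have $\E\bigl[m^\top\Cov(s\mid Y)\,m\bigr]\le Ck$.
\end{lemma}

\begin{lemma}[Injectivity]\label{lem:injective}
There are a numerical constant $n_0\ge2$ and a constant $C_1\ge1$, bounded by a numerical power of $\nu$, with the following property. For $H,B\ge1$, let
\[
\mathcal G=\Bigl\{y:\ \E[\Xi^{n_0}\mid Y=y]\le H^{n_0},\quad\E[(b/d)^2\mid Y=y]\le B^2\Bigr\}.
\]
Then $\Phi$ is injective on $\mathcal G$, provided that $C_1hH^{n_0}(k+B)\le1$ in Case A, or $C_1hH^{n_0}d\sqrt B\le1$ in Case B.
\end{lemma}

\paragraph{Step 1: Reducing to one step.}
Measurable maps do not increase TV distance, and rescaling preserves it. The triangle inequality therefore gives
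\begin{equation}\label{eq:telescope}
\TV(P_{Y_N},P_{t_N})\le\TV(P_Z,P_{Z+X_\star/\sigma_0})+\sum_{n=1}^N\Delta_n,
\end{equation}
where $\Delta_n=\TV(P_{\Phi(Y)},p^+)$ is computed for step $n$. Conditioning on $R$ and using $\E R^{-2}=1$ shows that $\TV(P_Z,P_{Z+x})\le|x|\,\E[R^{-1}]\le|x|$. Thus the first term is at most $\einit$.

Suppose that $\Phi$ is injective and $\det\nabla\Phi>0$ on a Borel set $\mathcal G'$. By the area formula, every Borel set $\mathcal A$ has $p^+$-measure at least $\int_{\mathcal G'\cap\Phi^{-1}(\mathcal A)}p^+(\Phi(y))\det\nabla\Phi(y)\,\mathrm dy$. Subtracting this from $\Prob(\Phi(Y)\in\mathcal A)$ yields
\begin{equation}\label{eq:restricted}
\Delta_n\le\Prob(Y\notin\mathcal G')+\E\biggl[\mathbf 1\{Y\in\mathcal G'\}\Bigl(1-\frac{p^+(\Phi(Y))\det\nabla\Phi(Y)}{p(Y)}\Bigr)_+\biggr].
\end{equation}

\paragraph{Step 2: Bounding the determinant.}
Put $\kappa=h/(1-h\bar a)$, so that $h\le\kappa\le h+2h^2\le2h$. Lemma~\ref{lem:regularity} and~\eqref{eq:dm} give
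\begin{equation}\label{eq:jacobian}
\nabla\bar m=\bar aI_d+M,\qquad\nabla\Phi=(1-h\bar a)(I_d-\kappa M),
\end{equation}
where
\[
M=\overline{m\,g^\top},\qquad g=s-\bar s+2(1-a)\frac zb .
\]
Let $Q(y)=\E[\ip m{g'}^2\mid Y=y]$. Since $|z'|/b'=1/|m'|$, Lemmas~\ref{lem:moments} and~\ref{lem:ibp} show that
\begin{equation}\label{eq:EQ}
\E\,Q(Y)\le2\,\E\bigl[m^\top\Cov(s\mid Y)m\bigr]+8\,\E W^2\le Ck .
\end{equation}

We claim that the complex eigenvalues $\lambda_i$ of $M$ satisfy $\sum_i|\lambda_i|^2\le Q$. For $\epsilon>0$ let $T=\overline{mm^\top}+\epsilon I_d$. The posterior second-moment matrix of $T^{-1/2}m$ is at most $I_d$. By Cauchy--Schwarz, $\bigl|\overline{fT^{-1/2}m}\bigr|^2\le\overline{f^2}$ for every scalar function $f$. Apply this to each coordinate of $T^{1/2}g$. Schur's inequality bounds the sum of the squared moduli of the eigenvalues of a matrix by its squared Frobenius norm, so
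\[
\sum_i|\lambda_i|^2\le\|T^{-1/2}MT^{1/2}\|_{\rm F}^2\le\overline{g^\top Tg}=Q+\epsilon\,\overline{|g|^2}.
\]
Letting $\epsilon\downarrow0$ proves the claim.

For complex $x$ with $|x|\le1/2$ we have $|\log(1-x)+x|\le|x|^2$. Consequently, whenever $\kappa^2Q\le1/4$,
\begin{equation}\label{eq:det}
\det\nabla\Phi\ge(1-h\bar a)^d\exp\bigl(-\kappa\tr M-\kappa^2Q\bigr)>0 .
\end{equation}

\paragraph{Step 3: Bounding the density ratio.}
Fix $y$ and $\omega$ with $p_\omega(y)>0$, and let $\E'$ denote integration over $\omega'\sim\Pi_y$. We have
\begin{equation}\label{eq:dilation}
\Phi(y)-U=(1-h\bar a)(z+\kappa\psi),\qquad\text{where}\quad\psi=\bar az-\bar m=\E'[a'(z-z')].
\end{equation}
Put $\widehat J=\E'J(\omega',\omega)$ and $\delta=h\,\E'W(\omega',\omega)$. Jensen's inequality gives
\begin{equation}\label{eq:psi}
\frac{d|\psi|^2}q\le\widehat J,\qquad\frac{d|\ip\psi z|}q\le\widehat J,\qquad h+\frac{h|\bar m|}{|m|}\le\delta .
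\end{equation}
Since $\omega$ and $\omega'$ are exchangeable, \eqref{eq:moments} gives
\begin{equation}\label{eq:hatmoments}
\|\widehat J\|_{L^2}\le Ck,\qquad\|(1+\gamma)\delta\|_{L^2}\le Ch .
\end{equation}

Define
\[
\mathcal L=\log\frac{(1-h\bar a)^d\,p_\omega^+(\Phi(y))}{p_\omega(y)}\in[-\infty,\infty).
\]
Suppose first that $\delta\le1/4$. Let $q^+$ and $b^+$ be the values of $q$ and $b$ at $\Phi(y)$. Then
\[
q^+-q=b^+-b=-2h\ip{\bar m}z+h^2|\bar m|^2,\qquad\frac{h|\ip{\bar m}z|}b\le\delta,\qquad\frac{h^2|\bar m|^2}b\le\delta^2 .
\]
In particular, $b^+/b$ and $q^+/q$ lie in $[1/2,2]$. By~\eqref{eq:pomega} and~\eqref{eq:dilation}, the factor $(1-h\bar a)^d$ cancels against $(q^+/q)^{-d/2}$, leaving
\begin{equation}\label{eq:Lsplit}
\mathcal L=-\frac d2\log\Bigl(1+\frac{2\kappa\ip\psi z+\kappa^2|\psi|^2}q\Bigr)+\mathcal L_0,
\end{equation}
where
\[
\mathcal L_0=\log\frac{q^+}q+2\alpha\log(1-h)-(\alpha+1)\log\frac{b^+}b-\gamma\Bigl((1-h)^2\frac b{b^+}-1\Bigr).
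\]
The dimension does not appear in $\mathcal L_0$. Taylor's theorem gives
\[
\mathcal L_0=2h(\gamma-\alpha)-2h\eta\frac{\ip{\bar m}z}q+O\bigl((1+\gamma)\delta^2\bigr).
\]
The two linear terms are $O((1+\gamma)\delta)$. We may therefore replace $h$ by $\kappa$ in them at the cost of another $O((1+\gamma)\delta^2)$. Using $\log(1+x)\le x$ in~\eqref{eq:Lsplit}, we conclude that
\begin{equation}\label{eq:Llower}
\mathcal L\ge A-2h^2\widehat J-C(1+\gamma)\delta^2\qquad\text{when }\delta\le1/4,
\end{equation}
where
\[
A=\kappa\Bigl(-d\frac{\ip\psi z}q+2(\gamma-\alpha)-2\eta\frac{\ip{\bar m}z}q\Bigr).
\]

We use this definition of $A$ for all values of $\delta$. By~\eqref{eq:psi}, $|A|\le2h\widehat J+C(1+\gamma)\delta$, so $\|A\|_{L^2}\le Chk$. By~\eqref{eq:score} and~\eqref{eq:dm},
\[
A=\kappa\bigl(\dv m+\ip{m-\bar m}s-d\bar a\bigr).
\]
Taking the posterior mean and using Lemma~\ref{lem:regularity} and~\eqref{eq:jacobian}, we obtain
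\begin{equation}\label{eq:Abar}
\bar A=\kappa(\dv\bar m-d\bar a)=\kappa\tr M .
\end{equation}

Now define
\[
\mathcal E=2h^2\widehat J+C(1+\gamma)\delta^2+\mathbf 1\{\delta>1/4\}\bigl(1+|A|+|\bar A|\bigr),
\]
with $C$ as in~\eqref{eq:Llower}. Then $e^{\mathcal L-\bar A}\ge1+A-\bar A-\mathcal E$. For $\delta\le1/4$ this follows from~\eqref{eq:Llower} and $e^x\ge1+x$. For $\delta>1/4$ the right side is nonpositive. Integrating against $\Pi_y$ and using~\eqref{eq:Abar} gives
\begin{equation}\label{eq:density}
\frac{(1-h\bar a)^d\,p^+(\Phi(y))}{p(y)}\ge\overline{e^{\mathcal L}}\ge e^{\kappa\tr M}\bigl(1-\bar{\mathcal E}\bigr)_+ .
\end{equation}
Finally, $\mathbf 1\{\delta>1/4\}\le\min\{4\delta,16\delta^2\}$. Cauchy--Schwarz and~\eqref{eq:hatmoments} therefore yield
\begin{equation}\label{eq:EE}
\E\,\mathcal E\le Ch^2k+16\,\E\delta^2+8\|\delta\|_{L^2}\|A\|_{L^2}\le Ch^2k .
\end{equation}

\paragraph{Step 4: Bounding the discarded probability.}
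Put $\tau=hk$. Condition~\eqref{eq:stepsize} says that $\tau\le(\nu\log(ek))^{-C_0}$, and we may take $C_0$ as large as needed. In Lemma~\ref{lem:injective} choose $H=\tau^{-1/(9n_0)}$.

Let $j=36n_0\log(ek)$. Since $k\le d$, we have $j\le d/24$ when $d_0$ is large. When $C_0$ is large, we also have $\tau\le1/e$ and $\|\Xi\|_{L^j}\le Cj^3\le H^{1/2}$. The Jensen and Markov inequalities give
\[
\Prob\bigl(\E[\Xi^{n_0}\mid Y]>H^{n_0}\bigr)\le H^{-j/2}=\tau^{2+2\log k}\le\tau^2k^{-2}=h^2 .
\]
In the same way, \eqref{eq:moments} gives
\begin{equation}\label{eq:btail}
\Prob\bigl(\E[(b/d)^2\mid Y]>B^2\bigr)\le(C/B)^{i}\qquad\text{for }2\le i\le9\nu/20 .
\end{equation}

In Case A, take $B=(2C_1hH^{n_0})^{-1}$. We have $C_1hH^{n_0}k=C_1\tau^{8/9}\le1/2$, so $B\ge k\ge1$ and Lemma~\ref{lem:injective} applies. Also $B\ge h^{-8/9}/(2C_1)$. Hence~\eqref{eq:btail} with $i=9/4$ is at most $Ch^2$.

In Case B, take $B=C_1^{-2}\tau^{-16/9}\ge1$. Lemma~\ref{lem:injective} applies again, and~\eqref{eq:btail} with $i=9\nu/20$ is at most $(Cdh)^{4\nu/5}$.

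Thus $\Phi$ is injective on a set $\mathcal G$ with
\begin{equation}\label{eq:discarded}
\Prob(Y\notin\mathcal G)\le
\begin{cases}Ch^2&\text{in Case A},\\ h^2+(Cdh)^{4\nu/5}&\text{in Case B}.\end{cases}
\end{equation}

\paragraph{Step 5: Combining the bounds.}
Let $\mathcal G'=\mathcal G\cap\{\kappa^2Q\le1/4\}$. By~\eqref{eq:EQ} and Markov's inequality, the second condition fails with probability at most $Ch^2k$. Multiplying~\eqref{eq:det} and~\eqref{eq:density} shows that, on $\mathcal G'$,
\[
\frac{p^+(\Phi(y))\det\nabla\Phi(y)}{p(y)}\ge\bigl(1-\bar{\mathcal E}\bigr)_+e^{-\kappa^2Q}\ge1-\bar{\mathcal E}-4h^2Q .
\]
Inserting~\eqref{eq:EQ} and~\eqref{eq:EE} into~\eqref{eq:restricted} gives $\Delta_n\le\Prob(Y\notin\mathcal G)+Ch_n^2k$. Together with~\eqref{eq:discarded} and~\eqref{eq:telescope}, this proves Theorems~\ref{thm:main} and~\ref{thm:all}.\qed

\section{Discussion}\label{sec:discussion}

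With a Student source, isotropic noise in the data costs the Euler sampler only logarithmic factors, and the step count is governed by the dimension of the signal. With a Gaussian source, the same noise can force order $\sqrt d/\varepsilon$ steps.

The separation concerns the Euler sampler. It is not a lower bound for all algorithms that use a Gaussian source, since higher-order or specially tuned solvers can also reduce the shrinkage of Gaussian components. We assume the exact velocity field and make no claim about the relative difficulty of learning the two fields. We also do not claim that the linear dependence on $k$ is optimal.

Two extensions remain open. The last term in Theorem~\ref{thm:all} comes only from the injectivity argument, and it may be removable for fixed $\nu$. It would also be useful to know whether a source with one random amplitude per frequency band gives the same gain for colored noise with an unknown spectrum.

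\appendix

\section{Proofs of auxiliary results}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

The orthogonal complement of the invariant subspace has dimension $d'\ge d/2$. Choose an orthonormal basis of it consisting of eigenvectors of $\Sigma$. Along one basis vector, with eigenvalue $\lambda$, the coordinates of $Z$ and $X_\star$ are independent centered Gaussians. They are also independent of all the other coordinates. The sampler therefore acts on this coordinate separately.

Let $w(t)=((1-t)\sqrt\lambda,\,t\sqrt S)\in\R^2$, and let $\phi_n\in[0,\pi/2]$ be the polar angle of $w(t_n)$. The coordinate of $X_t$ has standard deviation $|w(t)|$, and that of $Y_0$ has standard deviation $|w(t_0)|\cos\phi_0$. The $n$-th update is a linear regression. It multiplies the coordinate by
\[
\frac{\ip{w(t_n)}{w(t_{n-1})}}{|w(t_{n-1})|^2}=\frac{|w(t_n)|}{|w(t_{n-1})|}\cos(\phi_n-\phi_{n-1}).
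\]
The assumption on $\sigma_N$ gives $\phi_N\ge\pi/4$, and $\cos^2x\le e^{-x^2}$ on $[0,\pi/2]$. Hence the output variance divided by the correct variance is
\[
\cos^2\phi_0\prod_{n=1}^N\cos^2(\phi_n-\phi_{n-1})\le e^{-\phi_N^2/(N+1)}\le e^{-\beta},\qquad\beta=\frac{\pi^2}{16(N+1)}.
\]

Standardize each of the $d'$ coordinates by its correct variance, and sum the squares. Under $P_{t_N}$ this statistic has law $\chi^2_{d'}$. Under $P_{Y_N}$ it is stochastically at most $e^{-\beta}\chi^2_{d'}$. Testing whether it exceeds $d'$ gives
\[
\TV(P_{Y_N},P_{t_N})\ge\Prob\bigl(d'<\chi^2_{d'}\le d'(1+\beta)\bigr).
\]
By Stirling's formula, the density of $\chi^2_{d'}$ on $[d',d'+\sqrt{d'}]$ is at least a numerical multiple of $1/\sqrt{d'}$. The claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:moments}}

View $\xi=z\sqrt{\chi/q}$ as a function of $(\omega,y)$. In Case A, for each of the $K$ affine subspaces $F$, let $P_F$ be the orthogonal projection onto the linear span of $F-U$. Its rank is at most $r+1\le d/2$. Put
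\[
\zeta_+=\max_F|P_F\xi|^2,\qquad\zeta_-=\min_F|\xi-P_F\xi|^2\le\chi .
\]
In Case B put $\zeta_+=0$ and $\zeta_-=\chi$. In both cases define
\[
\Xi_0=1+\gamma+\frac\chi d+\frac d{\zeta_-}+\frac{\zeta_+}k,\qquad\Xi=3\,\Xi_0^3 .
\]

\paragraph{Moments of $\Xi$.}
The variables $\gamma$ and $\chi/d$ have $L^j$ norms at most $Cj$. Since $\xi$ is independent of $U$, in Case A we have $\E e^{\zeta_+/4}\le K2^{(r+1)/2}\le e^k$. Thus $\|\zeta_+/k\|_{L^j}\le Cj$.

Chernoff's bound gives $\Prob(\chi^2_i\le ix)\le(ex)^{i/2}$ for $0<x\le1$. The variable $\zeta_-$ is, given $U$, a minimum of at most $e^{d/2}$ chi-squared variables, each with at least $d/2$ degrees of freedom. A union bound gives
\[
\Prob(d/\zeta_-\ge x)\le(2e^3/x)^{d/4}\qquad\text{for }x\ge2e^3 .
\]
Hence $\|d/\zeta_-\|_{L^j}\le C$ for $j\le d/8$. It follows that $\|\Xi\|_{L^j}\le Cj^3$ for $j\le d/24$.

\paragraph{Pointwise bounds.}
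We have $b=\alpha\chi/\gamma\ge d/\Xi_0^2$, which gives~\eqref{eq:xi-a} and $|z|\ge\sqrt d/\Xi_0$. In Case A,
\[
D\ge\min_F|z-P_Fz|=|z|\sqrt{\zeta_-/\chi}\ge|z|/\Xi_0,\qquad D\le2+|z|\le3\,\Xi_0|z| .
\]
This proves~\eqref{eq:xi-b}. If $u$ is within distance $d^{-1/2}$ of $F$, then
\[
|\ip z{u-U}|\le|P_Fz|\,|u-U|+|z|/\sqrt d .
\]
Here $|P_Fz|\le|z|\sqrt{\zeta_+/\chi}\le\Xi_0^2\,\theta D$, and $|z|/\sqrt d\le\Xi_0|z|^2/d\le\Xi_0^3\,\theta^2D^2$. This proves~\eqref{eq:xi-c}.

Let $\Xi_*=\max\{\Xi,\Xi'\}$. Applying~\eqref{eq:xi-c} to both $\omega$ and $\omega'$ gives
\[
|U-U'|^2=\ip{U'-U}{z-z'}\le2\,\Xi_*\theta D\bigl(|U-U'|+\theta D\bigr).
\]
Solving this quadratic inequality gives~\eqref{eq:xi-d}.

\paragraph{Proof of~\eqref{eq:moments}.}
Let $j=9\nu/20=9\alpha/10\ge9/4$. The gamma function is convex, $\Gamma(1/4)<4$ and $\Gamma(\alpha)\ge1$. Hence $\E\gamma^{-j}=\Gamma(\alpha/10)/\Gamma(\alpha)\le4$. Since $b/d=\alpha(\chi/d)\gamma^{-1}$ has independent factors, $\|b/d\|_{L^j}\le C$.

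In Case A, the bounds \eqref{eq:xi-a}--\eqref{eq:xi-d} give
\[
J\le13\,k\,\Xi_*^4,\qquad W=1+\frac b{b'}\frac{|z'|}{|z|}\le1+\Xi_*^3\frac bd .
\]
In Case B we have $q=b$ and $m=z$, so
\[
J\le4d\Bigl(1+\frac q{q'}\Bigr)\le4d\Bigl(1+\Xi_*\frac bd\Bigr),\qquad W\le2+\Xi_*\frac bd .
\]
In both cases $1+\gamma+\gamma'\le3\,\Xi_*$. H\"older's inequality with $\frac12=\frac49+\frac1{18}$ now proves~\eqref{eq:moments}, provided that $d_0$ is large.\qed

\subsection{Proof of Lemma~\ref{lem:regularity}}

The source density $p_Z(z)$ is proportional to $(\nu+|z|^2)^{-(d+\nu)/2}$. The functions $p$ and $p\bar m$ are the convolutions of $P_{X_\star}$ with $p_Z(z)$ and $zp_Z(z)$. These kernels have bounded derivatives of all orders, so $p$ and $\Phi$ are smooth. The first two derivatives of $p_Z$ are bounded by a multiple of $p_Z$. Hence $\nabla\log p$ and $\nabla^2\log p$ are bounded.

For each $\omega$, the functions $p_\omega$ and $p_\omega m$, extended by zero, are smooth on $\R^d$. By~\eqref{eq:score},
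\begin{equation}\label{eq:crude}
|s|^2+\|\nabla s\|_{\rm op}\le Cd^2(1+\gamma)^2\frac q{b^2}=\frac{Cd^2(1+\gamma)^2}{|m|^2}.
\end{equation}
We have $q/b^2\le\Xi^4D(y)^2$ in Case A and $q/b^2\le\Xi$ in Case B. Also $|m|^2\le b$ and $\|\nabla m\|_{\rm op}\le2$. Thus $|s|^2$, $\nabla s$, $|m|^2$ and $\nabla m$ are integrable on every event on which $Y$ is bounded. Fubini's theorem against compactly supported test functions now gives, almost everywhere,
\[
\nabla p=p\,\bar s,\qquad\nabla^2p=p\,\overline{\nabla s+ss^\top},\qquad\nabla(p\bar m)=p\,\overline{\nabla m+ms^\top}.
\]
The quotient rule completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:ibp}}

This lemma plays the role of the posterior covariance identity used for Gaussian sources by \citet{benton}. By Lemma~\ref{lem:regularity},
\begin{equation}\label{eq:twoterms}
\E\bigl[m^\top\Cov(s\mid Y)m\bigr]=\E\bigl[m^\top\nabla(\bar s-s)\,m\bigr]+\E\bigl[m^\top(\nabla s-\nabla s')\,m\bigr].
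\end{equation}
All the terms here and below are integrable, by~\eqref{eq:crude}, \eqref{eq:moments} and the boundedness of $\bar s$ and $\nabla\bar s$. Put $\mu=\ip z{z'}/q'$. Then
\begin{equation}\label{eq:mu}
d\Bigl(\frac{|z-z'|^2}{q'}+|1-\mu|\Bigr)=J,\qquad\frac{a^2\mu^2}{a'^2}\le\frac{a^2q}{a'^2q'}\le W^2 .
\end{equation}

\paragraph{The first term.}
Fix $\omega$ and let $f=\bar s-s$. The vector field $p_\omega\ip fm\,m$ is smooth on $\R^d$. It decays at least as fast as $|z|^{2-d-\nu}$, so its divergence integrates to zero. By~\eqref{eq:dm}, this divergence is
\[
p_\omega\bigl[m^\top(\nabla f)\,m+(2\gamma-2\alpha+2-a)\ip fm\bigr].
\]
The first term in~\eqref{eq:twoterms} therefore equals $-\E[(2\gamma-2\alpha+2-a)\ip{s'-s}m]$. By~\eqref{eq:score} and~\eqref{eq:mu},
\[
|\ip{s'-s}m|=a\,\bigl|d(1-\mu)+2\eta'\mu-2\eta\bigr|\le J+C(1+\gamma+\gamma')W .
\]
By~\eqref{eq:moments}, the first term is at most $Ck$.

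\paragraph{The second term.}
Formula~\eqref{eq:score} gives
\[
z^\top(\nabla s-\nabla s')z=d\Bigl(1+\frac q{q'}-2\mu^2\Bigr)-2\eta+4\dot\eta-2\eta'\Bigl(\frac q{q'}-2\mu^2\Bigr)-4\dot\eta'\mu^2 .
\]
Since $q/q'=|z-z'|^2/q'+2\mu-1$, we have
\[
1+\frac q{q'}-2\mu^2=\frac{|z-z'|^2}{q'}+2\mu(1-\mu)\le\frac{|z-z'|^2}{q'}+2(1-\mu).
\]
Multiplying by $a^2\le1$ and using~\eqref{eq:mu} gives
\[
m^\top(\nabla s-\nabla s')m\le2J+C(1+\gamma+\gamma')W^2 .
\]
By~\eqref{eq:moments}, the second term is also at most $Ck$.\qed

\subsection{Proof of Lemma~\ref{lem:injective}}

Let $y_1,y_2\in\mathcal G$ satisfy $\Phi(y_1)=\Phi(y_2)$. Then $x=y_2-y_1$ obeys
\begin{equation}\label{eq:collision}
x=h\bigl(\bar m(y_2)-\bar m(y_1)\bigr).
\end{equation}
Draw $\omega_1\sim\Pi_{y_1}$ and $\omega_2\sim\Pi_{y_2}$ independently. In this proof, $\E$ refers to these two draws. A subscript $i\in\{1,2\}$ means evaluation at $(\omega_i,y_i)$. We write $q_\omega(y)$, $m_\omega(y)$ and so on for other evaluations.

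We write $f\lesssim f'$ if $f\le C(H+\Xi_1+\Xi_2)^lf'$ almost surely, for a numerical exponent $l$. Only finitely many such exponents occur, and none depends on $n_0$. We take $n_0$ to be at least twice the largest. The definition of $\mathcal G$ then gives
\begin{equation}\label{eq:weights}
\bigl\|(H+\Xi_1+\Xi_2)^l\bigr\|_{L^2}\le(3H)^l\le CH^{n_0},\qquad\|b_i/d\|_{L^2}\le B .
\end{equation}

\paragraph{A symmetrization identity.}
Let
\[
\rho=\frac{p_{\omega_1}(y_2)\,p_{\omega_2}(y_1)}{p_{\omega_1}(y_1)\,p_{\omega_2}(y_2)}.
\]
The measure $\min\{1,\rho\}\,\Pi_{y_1}\otimes\Pi_{y_2}$ is invariant under exchanging $\omega_1$ and $\omega_2$. Writing $1=(1-\rho)_++\min\{1,\rho\}$, we obtain
\begin{equation}\label{eq:swap}
\bar m(y_2)-\bar m(y_1)=\E\bigl[(1-\rho)_+(m_2-m_1)\bigr]+\E\bigl[\min\{1,\rho\}\bigl(m_{\omega_1}(y_2)-m_{\omega_1}(y_1)\bigr)\bigr].
\end{equation}
We will use the bound $(1-\rho)_+\le\min\{1,|\log\rho|\}$.

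\paragraph{Case B.}
Here $m_\omega(y)=y-U$, so the second term of~\eqref{eq:swap} has norm at most $|x|$. Also $|m_i|=\sqrt{b_i}$. We claim that
\[
(1-\rho)_+\lesssim\sqrt d\,|x| .
\]
By~\eqref{eq:xi-a}, $|z_i|\ge\sqrt{d/\Xi_i}$. The claim is therefore trivial if $|x|>|z_i|/4$ for some $i$. Otherwise, moving from $y_i$ to the other point changes $q_i$ by a relative amount at most $(9/4)|x|/|z_i|\le9/16$. Up to a term that does not depend on $y$, we have $\log p_\omega=-(d/2+\alpha)\log q-\alpha\chi/q$. Thus $\log p_{\omega_i}$ changes by at most $C(d+\gamma_i)|x|/|z_i|\lesssim\sqrt d\,|x|$, which proves the claim.

Equations \eqref{eq:collision}--\eqref{eq:swap} and Cauchy--Schwarz now give $|x|\le ChH^{n_0}d\sqrt B\,|x|$. For large $C_1$ this forces $x=0$.

\paragraph{Case A: a common center.}
By~\eqref{eq:xi-b}, $|\bar m(y_i)|\le HD(y_i)$. The function $D$ is $1$-Lipschitz, so~\eqref{eq:collision} gives
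\[
|D(y_1)-D(y_2)|\le hH\bigl(D(y_1)+D(y_2)\bigr).
\]
For large $C_1$, the two values are within a factor of $2$. From now on let $D=D(y_1)$.

Fix a value $\omega_0$, with signal $U_0\in\mathcal M$, such that $p_{\omega_0}(y_1)>0$ and $\Xi(\omega_0,y_1)\le H$. Such a value exists because $y_1\in\mathcal G$. Put $z_0=y_1-U_0$ and $w_i=U_i-U_0$. Then $D/H\le|z_0|\le HD$. We claim that
\begin{equation}\label{eq:center}
|w_i|\lesssim\theta D,\qquad|\ip{w_i}{z_0}|\lesssim\theta^2D^2,\qquad i=1,2 .
\end{equation}
The second bound follows from the first and~\eqref{eq:xi-c} at $(\omega_0,y_1)$. For $i=1$, the first bound is~\eqref{eq:xi-d}. For $i=2$, subtract the identities~\eqref{eq:dilation} at $(\omega_0,y_1)$ and $(\omega_2,y_2)$. Since $\Phi(y_1)=\Phi(y_2)$, this gives
\[
w_2=(1-h\bar a(y_1))\,z_0-(1-h\bar a(y_2))\,z_2+h(\psi_0-\psi_2).
\]
By~\eqref{eq:xi-d}, $|\psi_0|+|\psi_2|\lesssim\theta D$. Take the inner product with $w_2$ and apply~\eqref{eq:xi-c} to $z_0$ and $z_2$. We get $|w_2|^2\lesssim\theta D(|w_2|+\theta D)$, which proves~\eqref{eq:center}.

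\paragraph{Case A: the adapted norm.}
For a vector $u=\lambda_uz_0+u_\perp$ with $u_\perp\perp z_0$, define
\[
\|u\|_*=|\lambda_u|+\frac{|u_\perp|}{\theta D}.
\]
Then $|u|\le HD\|u\|_*$. By~\eqref{eq:center}, $\|y_1-U_i\|_*=\|z_0-w_i\|_*\lesssim1$. It follows that
\[
\|\bar m(y_1)\|_*\le CH^{n_0},\qquad\|\bar m(y_2)\|_*\le\|x\|_*+CH^{n_0}.
\]
For large $C_1$, \eqref{eq:collision} therefore gives $\|x\|_*\le1/2$, and so $\|y_2-U_i\|_*\lesssim1$ as well. Together with~\eqref{eq:xi-b}, these bounds give
\begin{equation}\label{eq:basic}
\|m_i\|_*\lesssim a_i\lesssim\min\{1,b_i/D^2\},\qquad|q_{\omega_i}(y_2)-q_{\omega_i}(y_1)|\lesssim D^2\|x\|_* .
\end{equation}

When $\rho>0$ we have $S_1\chi_1<q_{\omega_1}(y_2)$. Since $a=1-S\chi/q$, this implies
\[
|a_{\omega_1}(y_2)-a_{\omega_1}(y_1)|\le\frac{|q_{\omega_1}(y_2)-q_1|}{q_1}\lesssim\|x\|_* .
\]
Thus, when $\rho>0$,
\begin{equation}\label{eq:sym}
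\|m_{\omega_1}(y_2)-m_{\omega_1}(y_1)\|_*\lesssim\|x\|_* .
\end{equation}

\paragraph{Case A: the likelihood ratio.}
We claim that
\begin{equation}\label{eq:rho}
(1-\rho)_+\lesssim\bigl(k+D^2/d\bigr)\|x\|_* .
\end{equation}
Write $x=\lambda z_0+x_\perp$, where $|\lambda|\le1/2$. Then
\[
y_2-U_i=(1+\lambda)(y_1-U_i+f_i),\qquad f_i=\frac{x_\perp+\lambda w_i}{1+\lambda}.
\]
By~\eqref{eq:center}, $|f_i|\lesssim\theta D\|x\|_*$ and $|\ip{f_i}{z_0-w_i}|\lesssim\theta^2D^2\|x\|_*$. Combining this with \eqref{eq:xi-a}, \eqref{eq:xi-b} and~\eqref{eq:basic}, we obtain
\begin{equation}\label{eq:relative}
\frac{\bigl|(1+\lambda)^{-2}q_{\omega_i}(y_2)-q_{\omega_i}(y_1)\bigr|}{q_i}\lesssim\theta^2\|x\|_*,\qquad\frac{|b_{\omega_i}(y_2)-b_{\omega_i}(y_1)|}{b_i}\lesssim\frac{D^2}d\|x\|_* .
\end{equation}
If any left side in~\eqref{eq:relative} exceeds $1/10$, then~\eqref{eq:rho} follows from $(1-\rho)_+\le1$. Otherwise we may take logarithms in~\eqref{eq:pomega}. Since $d\theta^2=k$ and $\gamma_i\le\Xi_i$, we get
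\[
\Bigl|\log\frac{p_{\omega_i}(y_2)}{p_{\omega_i}(y_1)}-(2-d)\log(1+\lambda)\Bigr|\lesssim\bigl(k+D^2/d\bigr)\|x\|_* .
\]
The term $(2-d)\log(1+\lambda)$ is the same for $i=1$ and $i=2$, so it cancels in $\log\rho$. This proves~\eqref{eq:rho}.

\paragraph{Case A: conclusion.}
By~\eqref{eq:basic} and~\eqref{eq:rho},
\[
(1-\rho)_+\|m_2-m_1\|_*\lesssim\Bigl(k+\frac{b_1+b_2}d\Bigr)\|x\|_* .
\]
Insert this bound and~\eqref{eq:sym} into~\eqref{eq:swap}. Cauchy--Schwarz, \eqref{eq:weights} and~\eqref{eq:collision} then give
\[
\|x\|_*\le ChH^{n_0}(k+B)\,\|x\|_* .
\]
For large $C_1$ this forces $x=0$.\qed

\end{document}
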